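# Thresholds in the Problem of Continuous Dependence of Solutions to Second Order Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled potential system in $\mathbb R^n$ with periodic boundary conditions is studied. For a sublinear force, minimizers or saddle points of the action are known to depend upper semicontinuously on the control if a weighted average of the potential diverges. We replace divergence by finite thresholds and prove that they cannot be lowered, for minimizers in every dimension and for saddle points when $n\ge3$. For $n\ge2$ the exponent of the weight is optimal even for the existence of a solution. For $n=1$, in contrast, the saddle case needs no weight and no growth bound on the force, provided that the potential has a suitable quadratic lower bound. Forces of sufficiently small linear growth are also treated.

## 1. Introduction

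We study the periodic control system

$$\ddot x(t)=\nabla F_u(t,x(t)),\qquad x(0)=x(T),\quad \dot x(0)=\dot x(T),\tag{1.1}$$

where $x(t)\in\mathbb R^n$ and $F_u(t,x)=\langle F^1(t,x),u(t)\rangle+F^2(t,x)$. Put $\overline F_u(r)=\int_0^TF_u(t,r)\,dt$. Bartkiewicz and Majewski [2, Theorems 3.2 and 3.4] considered forces satisfying

$$|\nabla F_u(t,x)|\le f(t)|x|^\alpha+g(t),\qquad f,g\in L^1,\tag{1.2}$$

with $0\le\alpha<1$, under the condition

$$|r|^{-2\alpha}\,\overline F_u(r)\to\pm\infty\quad\text{as }|r|\to\infty,\text{ uniformly in }u.\tag{1.3}$$

Their theorems say that minimizers (sign $+$) or saddle points (sign $-$) of the action exist and depend upper semicontinuously on weakly convergent controls. In [2, Remark 3.3] they ask about the case $\alpha=1$.

Our aim is to find out how much of (1.2)–(1.3) is needed. The answer involves two constants $\Lambda(f)$ and $\mu(f)$, defined in (2.1).

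* For $0<\alpha<1$, it suffices that the lower limit in (1.3) exceed $\frac12\Lambda(f)$, or that the upper limit be less than $-\frac32\Lambda(f)$. There are corresponding thresholds for $\alpha=1$, with $\mu(f)<1$ for minimizers and $\mu(f)<\frac12$ for saddle points (Theorems 3.3 and 3.5).
* For $0<\alpha<1$ and every $f\ne0$, the constant $\frac12$ is optimal for all $n$, and $\frac32$ is optimal for $n\ge3$. For every $n\ge2$ there is a system with **no periodic solution** which satisfies (1.2) and $\limsup|r|^{-2\alpha}\overline F(r)<0$ (Proposition 4.1 and Theorem 4.2).
* For $n=1$ the saddle case needs only $\overline F_u\to-\infty$ uniformly in $u$, and (1.2) can be replaced by a suitable quadratic lower bound on $F_u$ (Theorem 3.6).

Condition (1.3) with $\alpha=0$ goes back to Ahmad, Lazer and Paul [1]; see also [8]. Tang [10] introduced the weight for periodic systems, and Wang and Zhang [12] replaced the power by a more general function. Existence under linear growth with $\|f\|_1<12/T$ was studied in [11, 14]. Finite thresholds based on Wirtinger's inequality appear in [11, 13]. In the sublinear case that method gives the number $T^2\|f\|_2^2/(4\pi^2)$ in the role of $\Lambda(f)$. Our constant is never larger and is finite for all $f\in L^1$. For constant $f$ and $n\ge2$ the two agree, and what is new there is the proof of optimality.

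For scalar equations $\ddot x+g(x)=e(t)$, existence under conditions on the primitive of $g$ is classical [5, 6]. Theorem 3.6 allows a general dependence on time and produces a solution at the minimax level, together with its stability. Boscaggin and Garrione [3] showed that the Ahmad–Lazer–Paul condition need not give a priori bounds. We know of no earlier example showing that a solution may fail to exist when the exponent in the saddle case of (1.3) is lowered.

We do not determine the best saddle constant for $n=2$, and we do not claim that the thresholds for $\alpha=1$ are optimal.

## 2. Formulation of the problem

Let $H^1_T$ be the Sobolev space of $T$-periodic functions with values in $\mathbb R^n$, with norm $\|\cdot\|$. Vectors are identified with constant functions. We write $\|\cdot\|_p$ for the $L^p$ norm, and integrals without further indication are taken over $[0,T]$ with respect to $dt$.

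Let $M\subset\mathbb R^m$ be compact and convex, and let $\mathcal U$ be the set of measurable maps $u\colon[0,T]\to M$. On $\mathcal U$, weak convergence in $L^p$, $p<\infty$, coincides with weak-$*$ convergence in $L^\infty$. We denote it by $u_k\rightharpoonup u_0$.

We always assume (A1) below. In (A2) and (A3), the functions $f,g\in L^1$ are nonnegative and independent of $u$.

**(A1)** For $i=1,2$, the function $F^i$ is measurable in $t$ and $C^1$ in $x$, and $\sup_{|x|\le R}(|F^i|+|F^i_x|)$ is integrable for every $R$.

**(A2)** $|\nabla F_u(t,x)|\le f(t)h(|x|)+g(t)$. Here $h\ge0$ is nondecreasing and unbounded, $h(s)=o(s)$, and $h(s')/h(s)\to1$ whenever $s\to\infty$ and $s'/s\to1$.

**(A3)** $|\nabla F_u(t,x)|\le f(t)|x|+g(t)$ with $f\neq0$. In this case we put $h(s)=s$.

By (A1), the functional of action

$$\varphi_u(x)=\tfrac12\|\dot x\|_2^2+\int F_u(t,x(t))$$

is $C^1$ and weakly lower semicontinuous, and its critical points are the solutions of (1.1); see [8, Chapter 1]. Define

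$$\Lambda(f)=\max_{\|\dot x\|_2\le1}\Big(\min_{c\in\mathbb R^n}\int f|x-c|\Big)^2,\qquad \mu(f)=\max_{\|\dot x\|_2\le1}\ \min_{c\in\mathbb R^n}\int f|x-c|^2,\tag{2.1}$$

where $x\in H^1_T$, and

$$\kappa^\pm=\liminf_{|r|\to\infty}\ \inf_{u\in\mathcal U}\frac{\pm\overline F_u(r)}{h(|r|)^2}.$$

**Remark 2.1.** The maxima exist because $H^1_T$ embeds compactly in the continuous functions. The Wirtinger and Sobolev inequalities give

$$\Lambda(f)\le\min\Big\{\frac{T^2}{4\pi^2}\|f\|_2^2,\ \frac T{12}\|f\|_1^2\Big\}.$$

For $f\neq0$, the number $1/\mu(f)$ is the first positive periodic eigenvalue of $-\ddot\omega=\lambda f\omega$.

The hypotheses of [2] imply (A1), (A2) and $\kappa^+=\infty$ or $\kappa^-=\infty$. Take $h(s)=s^\alpha$ if $\alpha>0$, and a concave $h$ of sufficiently slow growth if $\alpha=0$.

**Definition 2.2.** The set of minimizers of $\varphi_u$ is denoted by $Y_u$. For $R>0$, let $\Gamma$ be the set of continuous maps $\gamma\colon\{r\in\mathbb R^n:|r|\le R\}\to H^1_T$ with $\gamma(r)=r$ for $|r|=R$. Put

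$$c_u=\inf_{\gamma\in\Gamma}\max\,\varphi_u\circ\gamma,\qquad S_u=\{x:\varphi_u(x)=c_u,\ \varphi_u'(x)=0\}.\tag{2.2}$$

The radius $R$ will be any sufficiently large number, independent of $u$.

For a sequence of controls, the index $u_k$ is shortened to $k$. The upper limit $\operatorname{LimSup}Z_k$ of sets $Z_k\subset H^1_T$ consists of the strong cluster points of sequences $x_k\in Z_k$.

## 3. Continuous dependence on controls

Throughout this section, $C$ denotes constants independent of $u$ and $x$. The first lemma is a variant of [2, Lemma 3.1].

**Lemma 3.1.** *Assume (A1) and let $u_k\rightharpoonup u_0$. Then $\varphi_k\to\varphi_0$ uniformly on bounded sets. Every bounded sequence with $\varphi_k'(x_k)\to0$ has a subsequence converging strongly to a critical point of $\varphi_0$.*

*Proof.* A bounded sequence $(x_k)$ has a subsequence converging weakly and uniformly to some $x_0$. Along it, $F^i(\cdot,x_k)$ and $F^i_x(\cdot,x_k)$ converge in $L^1$. Hence $\varphi_k(x_k)-\varphi_0(x_k)\to0$, which proves the first assertion. Also $\langle\varphi_k'(x_k),v\rangle\to\langle\varphi_0'(x_0),v\rangle$ for each $v$.

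If $\varphi_k'(x_k)\to0$, then $x_0$ is therefore critical. Testing with $x_k-x_0$ gives $\int\dot x_k\cdot(\dot x_k-\dot x_0)\to0$, so the convergence is strong. $\square$

We shall split functions as $x=r+y$, where $r=Px$ is a constant chosen as follows.

Under (A2), fix $\varepsilon>0$ and let $Px$ be the unique minimizer of the strictly convex function

$$c\mapsto\Big(\int f|x-c|\Big)^2+\varepsilon\|x-c\|_2^2 .$$

Under (A3), let $Px=\int fx/\|f\|_1$.

In both cases $P$ is continuous and $P(c+\tau x)=c+\tau Px$ for $\tau\ge0$. Moreover, $Px$ belongs to the convex hull of the range of $x$; under (A2) this holds because projection onto the hull does not increase any distance $|x(t)-c|$. Thus $\|y\|_\infty\le\sqrt T\,D$, where from now on $D=\|\dot x\|_2$.

**Lemma 3.2.** (i) *Assume (A1), (A2). Put $\Lambda'=\Lambda(f)+\varepsilon T^2$ and $N=\sqrt{\Lambda'}\,h(|r|+\sqrt TD)+\sqrt T\|g\|_1$. Then*

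$$\big|\varphi_u(x)-\tfrac12D^2-\overline F_u(r)\big|\le ND,\qquad\langle\varphi_u'(x),y\rangle\ge D^2-ND.\tag{3.1}$$

(ii) *Assume (A1), (A3). Then $\kappa^\pm\le\frac12\|f\|_1$. For either sign, if $0<j<k<2\kappa^\pm/\|f\|_1$, then*

$$\pm\int F_u(t,x)\ge\frac{k-j}{2(1-jk)}\|f\|_1|r|^2-\frac1{2j}\int f|y|^2-C(1+\|x\|).\tag{3.2}$$

*Proof.* (i) Compare $Px$ with a minimizer of $\int f|x-c|$ lying in the convex hull of the range. This gives $\int f|y|\le\sqrt{\Lambda'}D$. Hence $|\int\nabla F_u(t,r+\tau y)\cdot y|\le ND$ for $0\le\tau\le1$, and (3.1) follows.

(ii) Integration along rays gives

$$|F_u(t,x)|\le\tfrac12f(t)|x|^2+g(t)|x|+|F_u(t,0)|,\tag{3.3}$$

which bounds $\kappa^\pm$. Let $\tanh L=j$, and join $c,x\in\mathbb R^n$ by the curve

$$v(\tau)=\frac{c\sinh(L-\tau)+x\sinh\tau}{\sinh L},\qquad0\le\tau\le L.$$

Its length is at most $|x|+|c|$, and $2\int_0^L|v||v'|\le\int_0^L(|v|^2+|v'|^2)=[v\cdot v']_0^L$. Therefore

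$$|F_u(t,x)-F_u(t,c)|\le\frac{f(t)}{2j}\Big(|x|^2+|c|^2-2\sqrt{1-j^2}\,x\cdot c\Big)+g(t)(|x|+|c|).$$

Take $x=x(t)$ and $c=\sqrt{1-j^2}\,r/(1-jk)$, and integrate. Since $\int fy=0$ and $\pm\overline F_u(c)\ge\frac k2\|f\|_1|c|^2-C$, we obtain (3.2). $\square$

### 3.1. The case of minimizers

**Theorem 3.3.** *If (A1) holds and*

1. *either (A2) holds and $\kappa^+>\frac12\Lambda(f)$, or (A3) holds and $\kappa^+>\frac12\mu(f)\|f\|_1$,*
2. *$u_k\rightharpoonup u_0$ in $\mathcal U$,*

*then*

(a) *the sets $Y_u$, $u\in\mathcal U$, are nonempty and lie in one ball,*

(b) *$\min\varphi_k\to\min\varphi_0$,*

(c) *every sequence $x_k\in Y_k$ has a strong cluster point, and $\emptyset\ne\operatorname{LimSup}Y_k\subset Y_0$.*

*Proof.* We show that $\varphi_u(x)\to\infty$ along any sequence of pairs $(u,x)$ with $\|x\|\to\infty$.

Under (A2), choose $\varepsilon$ so that $\kappa^+>\frac12\Lambda'$. After passing to a subsequence, either $|r|=O(D)$ or $D=o(|r|)$. In the first case $N=o(D)$ and $\overline F_u\ge-C$, so (3.1) gives the claim. In the second case $N^2=(\Lambda'+o(1))h(|r|)^2$, and (3.1) gives $\varphi_u(x)\ge\overline F_u(r)-\frac12N^2\to\infty$.

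Under (A3), choose $\mu(f)<j<k<2\kappa^+/\|f\|_1$. Since $\int f|y|^2\le\mu(f)D^2$, inequality (3.2) gives $\varphi_u(x)\ge c\|x\|^2-C$ with $c>0$.

As $\varphi_u(0)\le C$, the direct method yields (a). Assertions (b) and (c) now follow from Lemma 3.1. $\square$

### 3.2. The case of saddle points

Uniform convergence on balls does not by itself imply $c_k\to c_0$, because the maps in $\Gamma$ are not confined to a ball. We shall therefore verify the hypothesis of the next lemma.

**Lemma 3.4.** *Assume (A1). Suppose that there is a closed ball $\mathcal B\subset H^1_T$ such that, for every $u$, we have $c_u>\max_{|r|=R}\varphi_u(r)$ and the infimum in (2.2) may be restricted to maps with values in $\mathcal B$. Then $S_u\cap\mathcal B\neq\emptyset$ for all $u$. If $u_k\rightharpoonup u_0$, then $c_k\to c_0$, and every bounded sequence $x_k\in S_k$ has a subsequence converging strongly to a point of $S_0$.*

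*Proof.* We use the minimax principle [8, Theorem 4.3]. It says that if $c_u$ exceeds the boundary maximum and $\max\varphi_u\circ\gamma\le c_u+\delta$ with $\delta$ small, then some $x$ within distance $\sqrt\delta$ of the image of $\gamma$ satisfies $|\varphi_u(x)-c_u|\le\delta$ and $\|\varphi_u'(x)\|\le\sqrt\delta$. Letting $\delta\to0$ and using Lemma 3.1, we find a point of $S_u\cap\mathcal B$.

Next, $|c_k-c_0|\le\sup_{\mathcal B}|\varphi_k-\varphi_0|\to0$. The last assertion follows from Lemma 3.1. $\square$

**Theorem 3.5.** *If (A1) holds and*

1. *either (A2) holds and $\kappa^->\frac32\Lambda(f)$, or (A3) holds, $\mu=\mu(f)<\frac12$ and $\kappa^->\frac12(3\mu-4\mu^3)\|f\|_1$,*
2. *$u_k\rightharpoonup u_0$ in $\mathcal U$,*

*then, for every sufficiently large $R$,*

(a) *the sets $S_u$, $u\in\mathcal U$, are nonempty and lie in one ball,*

(b) *$c_k\to c_0$,*

(c) *every sequence $x_k\in S_k$ has a strong cluster point, and $\emptyset\ne\operatorname{LimSup}S_k\subset S_0$.*

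*Proof. First step.* We claim that, uniformly in $u$,

$$\varphi_u(x)\to-\infty\quad\text{if }\|x\|\to\infty\text{ and }\langle\varphi_u'(x),x-Px\rangle\le0.\tag{3.4}$$

Under (A2), choose $\varepsilon$ so that $\kappa^->\frac32\Lambda'$. By (3.1), $D\le N=o(|r|+D)$. Hence $D=o(|r|)$ and $N^2=(\Lambda'+o(1))h(|r|)^2$. It follows that $\varphi_u(x)\le\overline F_u(r)+\frac32N^2\to-\infty$.

Under (A3), put $X^2=\int f|x|^2=\|f\|_1|r|^2+\int f|y|^2$. We have $D^2\le\int(f|x|+g)|y|\le(\sqrt\mu X+C)D$. Consequently $\|x\|\le C(1+X)$ and

$$D^2\le\mu X^2+O(X),\qquad\int f|y|^2\le\mu^2X^2+O(X),\qquad\|f\|_1|r|^2\ge(1-\mu^2)X^2-O(X).$$

Take $j=\mu/(1-2\mu^2)\in(0,1)$ and choose $k$ with

$$\frac{j+2\mu}{1+2\mu j}=3\mu-4\mu^3<k<\frac{2\kappa^-}{\|f\|_1}.$$

Then $(k-j)/(1-jk)>2\mu$ and $\mu+\mu^2/j=2\mu(1-\mu^2)$. Thus (3.2) gives

$$2\varphi_u(x)\le(1-\mu^2)\Big(2\mu-\frac{k-j}{1-jk}\Big)X^2+O(X)\to-\infty.$$

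*Second step.* By (3.1), or by (3.3) and $\mu<1$, the functionals $\varphi_u$ are bounded below and coercive on each set $\{|Px|\le A\}$, uniformly in $u$. Let $b$ be a common lower bound on $\{Px=0\}$. Let $R$ be so large that $\varphi_u(r)\le b-1$ for $|r|\ge R$ and all $u$. By Brouwer's theorem $P\circ\gamma$ has a zero for every $\gamma\in\Gamma$. Hence $c_u\ge b$, while the identity map gives $c_u\le C$.

*Third step.* By (3.4) there is $R_1>R$ such that $\langle\varphi_u'(x),x-Px\rangle>0$ whenever $|Px|\ge R_1$ and $\varphi_u(x)\ge b-1$. So if $|r|\geq R_1$, the function $\tau\mapsto\varphi_u(r+\tau y)$, $\tau>0$, has positive derivative wherever its value is at least $b-1$. This implies

$$\varphi_u(r+\tau y)\le\max\{\varphi_u(x),b-1\},\qquad0\le\tau\le1 .$$

Let $p$ be the radial retraction of $\mathbb R^n$ onto the ball of radius $R_1+1$. Let $\chi\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,R_1]$ and to $0$ on $[R_1+1,\infty)$. The continuous map

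$$\Pi x=p(Px)+\chi(|Px|)(x-Px)$$

fixes the constants of modulus $R$, and it satisfies $\varphi_u(\Pi x)\le\max\{\varphi_u(x),b-1\}$ and $|P\Pi x|\le R_1+1$.

Thus replacing $\gamma\in\Gamma$ by $\Pi\circ\gamma$ does not raise the maximum. If this maximum is at most $c_u+1$, the second step places the image of $\Pi\circ\gamma$ in a fixed ball. Lemma 3.4 applies. Finally, (3.4) and $c_u\ge b$ bound the sets $S_u$ uniformly. $\square$

### 3.3. The case of a scalar equation

For $n=1$ the order structure replaces estimate (3.4). Write $x\vee v$ and $x\wedge v$ for the pointwise maximum and minimum. These operations are continuous in $H^1_T$, and

$$\varphi_u(x\vee v)+\varphi_u(x\wedge v)=\varphi_u(x)+\varphi_u(v).\tag{3.5}$$

Comparison with minimizers through (3.5) is a standard device of Aubry–Mather theory; see [9].

**Theorem 3.6.** *If $n=1$, (A1) holds and*

1. *$F_u(t,x)\ge-\frac12f(t)x^2-g(t)$ for all $u$, where $f,g\in L^1$ are nonnegative and, for some $\theta<1$, $\int fx^2\le\theta\|\dot x\|_2^2$ for every $x\in H^1_T$ having a zero,*
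2. *$\overline F_u(r)\to-\infty$ as $|r|\to\infty$, uniformly in $u$,*
3. *$u_k\rightharpoonup u_0$ in $\mathcal U$,*

*then, for every sufficiently large $R$,*

(a) *there is a closed ball $\mathcal B$ that meets every $S_u$, $u\in\mathcal U$,*

(b) *$c_k\to c_0$,*

(c) *every bounded sequence $x_k\in S_k$ has a strong cluster point, and $\emptyset\ne\operatorname{LimSup}S_k\subset S_0$.*

The condition on $f$ holds if $\|f\|_1<4/T$ or $\|f\|_\infty<\pi^2/T^2$. In particular, assumption 1 is automatic for sublinear forces.

*Proof. First step.* Let $Z_A=\{x:\min|x|\le A\}$. Subtracting from $x\in Z_A$ a value of least modulus and using assumption 1, we see that the $\varphi_u$ are uniformly coercive on $Z_A$. In particular $b_A=\inf_u\inf_{Z_A}\varphi_u$ is finite.

Let $R$ be so large that $\varphi_u(r)\le b_0-1$ for $|r|\ge R$ and all $u$. Every path from $-R$ to $R$ meets $Z_0$, so $b_0\le c_u\le C$. Choose $R_1>R$ with $\varphi_u(\pm R_1)<b_R$ for all $u$.

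*Second step.* Fix $u$, and let $v$ minimize $\varphi_u$ on the weakly closed set

$$\mathcal K=\{x:R\le\max x\le R_1\}\subset Z_{R_1}.$$

Since $\varphi_u(v)\le\varphi_u(R_1)<b_R\le b_0$, we have $v\notin Z_R$. Hence $R<v\le R_1$ everywhere. We claim that

$$\varphi_u(x\vee v)\le\max\{\varphi_u(x),\varphi_u(v)\}\quad\text{for all }x\in H^1_T.\tag{3.6}$$

This is clear if $x\le v$. Otherwise $x\wedge v$ agrees with $v$ somewhere and so belongs to $\mathcal K$. Then $\varphi_u(x\wedge v)\ge\varphi_u(v)$, and (3.5) gives (3.6).

*Third step.* Let $\gamma$ be a path from $\gamma(0)=-R$ to $R$. Extend it through constants up to $R_1$, and let $\tau_1$ be the first parameter for which $\gamma(\tau_1)\ge v$ everywhere. Form a new path from $-R$ to $R$ out of four pieces:

* $\gamma(\tau)$, with $\tau$ increasing from $0$ to $\tau_1$;
* $\gamma(\tau)\vee v$, with $\tau$ decreasing from $\tau_1$ to $0$, which ends at $v$;
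* $r\vee v$, with $r$ increasing from $R$ to $R_1$, which joins $v$ to $R_1$;
* the constants from $R_1$ down to $R$.

By (3.6), the maximum of $\varphi_u$ has not increased. For $\tau<\tau_1$ the function $\gamma(\tau)$ is below $v$ somewhere. Hence every point of the new path satisfies $\min x\le R_1$, the case $\tau=\tau_1$ following by continuity.

Now traverse the new path from $R$ to $-R$ and apply the mirror construction, using $\wedge$ and a minimizer on $\{-R_1\le\min x\le-R\}$. Every point of the resulting path satisfies $\max x\ge-R_1$. The added points are negative functions, so $\min x\le R_1$ still holds.

The final path therefore lies in $Z_{R_1}$. If $\max\varphi_u\circ\gamma\le c_u+1$, it lies in a ball independent of $u$, by the first step. Lemma 3.4 completes the proof. $\square$

## 4. Sharpness of the assumptions

In this section $0<\alpha<1$, $h(s)=s^\alpha$, and $f\in L^1$ is any nonnegative function with $f\ne0$. The examples contain no control: $F^1=0$ and $F^2=F$. They satisfy (A1) and

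$$|\nabla F(t,x)|\le f(t)(|x|^\alpha+C).\tag{4.1}$$

We write $\Lambda=\Lambda(f)$, and $\varepsilon>0$ is a small parameter.

### 4.1. The case of minimizers

**Proposition 4.1.** *For all $n\ge1$ and $\kappa<\frac12\Lambda$ there is $F$ satisfying (A1), (4.1) and $\kappa^+>\kappa$ whose functional of action is unbounded below.*

*Proof.* By (2.1) there is $y$ with $\|\dot y\|_2^2=\min_c\int f|y-c|=\Lambda$. For large $K$ we have $\int f\min\{|c-y|,K\}\ge\Lambda$ for all $c\in\mathbb R^n$. Choose $\omega\in C_c^\infty(\mathbb R^n)$ with $|\nabla\omega|\le1$ and $|K-\omega(v)-\min\{|v|,K\}|\le\varepsilon$ for all $v$. Put

$$H(x)=(1-\varepsilon)(1+|x|^2)^{\alpha/2},\qquad\theta=2\varepsilon+\frac{\Lambda}{2\|f\|_1},$$

$$F(t,x)=f(t)\Big[(K-\theta)H(x)^2-\sum_jH_j^2\,\omega\Big(\frac{x-r_j}{H_j}-y(t)\Big)\Big].$$

Here $H_j=H(r_j)$, and $|r_j|\to\infty$ so fast that the summands are supported in disjoint balls of radius $O(H_j)$ around the points $r_j$.

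On these balls $H(x)/H_j\to1$, and $|\nabla H^2|=o(|x|^\alpha)$. Hence (4.1) holds and $\liminf\overline F/H^2\ge\frac12\Lambda-3\varepsilon\|f\|_1$. So $\kappa^+>\kappa$ for small $\varepsilon$. On the other hand,

$$\limsup_{j\to\infty}H_j^{-2}\varphi(r_j+H_jy)\le\tfrac12\Lambda+(\varepsilon-\theta)\|f\|_1<0.\qquad\square$$

### 4.2. The case of saddle points

**Theorem 4.2.** *For every $n\ge2$ there is $F$ satisfying (A1), (4.1) and $\kappa^->0$ for which (1.1) has no solution. If $n\ge3$ and $\kappa<\frac32\Lambda$, then $F$ can be chosen with $\kappa^->\kappa$.*

The idea is to force every periodic solution to come from a critical point of a function of two variables. That function has its mountain pass at infinity, as in the well-known example of Brezis and Nirenberg [4]. Two lemmas prepare the reduction.

**Lemma 4.3.** *Let $n\ge2$. There are $d\in\{1,2\}$ with $d<n$, a nonnegative $q\in L^1\setminus\{0\}$ and a periodic function $y$ with values in $\mathbb R^d$ such that*

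(i) *the components of $y$ form a basis of the space of periodic solutions of $-\ddot\omega=q\omega$, and $\mu(q)\le1$,*

(ii) *$q|y|\le f$, and $|y|$ is bounded away from zero on $\{q>0\}$.*

*If $n\ge3$, one can also require $\|\dot y\|_2^2\ge\Lambda-4\varepsilon\|f\|_1$.*

*Proof.* Let $n\ge3$. Take $\vartheta\in C^2[0,\infty)$ vanishing on $[0,\varepsilon]$, with $\vartheta''>0$ on $(\varepsilon,\infty)$, $\vartheta'<1$ and $\vartheta(s)\ge s-2\varepsilon$. By the direct method, the translation invariant functional

$$I(y)=\min_c\int f\vartheta(|y-c|)-\tfrac12\|\dot y\|_2^2$$

has a maximizer $y\in H^1_T$, and $I(y)\ge\frac12\Lambda-2\varepsilon\|f\|_1>0$. Translate $y$ so that the inner minimum is attained at $c=0$.

Since $I(y)>0$, we have $|y|>\varepsilon$ on a subset of $\{f>0\}$ of positive measure. So the Hessian in $c$ is positive definite, and by the implicit function theorem $I$ is $C^2$ along lines through $y$, near $y$. The first variation gives

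$$-\ddot y=qy,\qquad q=f\,\vartheta'(|y|)/|y|,$$

where $q=0$ if $|y|\le\varepsilon$. This yields (ii). By convexity,

$$\|\dot y\|_2^2=\int f\vartheta'(|y|)|y|\ge\int f\vartheta(|y|)=I(y)+\tfrac12\|\dot y\|_2^2,$$

which is the required lower bound.

The range of $y$ lies in the span of $y(0)$ and $\dot y(0)$. Thus it spans a space $\mathbb R^d$ with $d\le2$, and some unit vector $e$ is orthogonal to it. For scalar $\omega$, the second variation in the direction $\omega e$ gives $\min_c\int q(\omega-c)^2\le\|\dot\omega\|_2^2$. That is, $\mu(q)\le1$.

The components of $y$ form a basis, unless $d=1$ and there is a second independent periodic solution $y_2$. In that case replace $y$ by $(y,\tau y_2)$. For small $\tau>0$, property (ii) persists because $q\le f/\varepsilon$ and $\max\vartheta'(|y|)<1$.

Now let $n=2$. Take two distinct points $t_1,t_2\in\mathbb R/T\mathbb Z$ in the support of $f\,dt$, and intervals $I_1,I_2$ of length $\tau$ centred at them. Put $q_\tau=\sum_if\mathbf 1_{I_i}/\int_{I_i}f$. As $\tau\to0$, the quadratic forms $\min_c\int q_\tau(\omega-c)^2$ converge, uniformly for $\|\dot\omega\|_2\le1$, to the rank one form $\frac12(\omega(t_1)-\omega(t_2))^2$.

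Hence for small $\tau$ the largest eigenvalue $\mu(q_\tau)$ is simple. Its eigenfunction, normalized by $\int q_\tau\omega=0$ and $\|\dot\omega\|_2=1$, is close to two opposite nonzero constants on $I_1$ and $I_2$. Take $q=q_\tau/\mu(q_\tau)$, and let $y$ be a small multiple of this eigenfunction. $\square$

Let $d\mathfrak m=q|y|^2dt$ and let $E$ be the support of $\mathfrak m$. Put $b=y/|y|^2$ on $E$ and $b=0$ elsewhere. Then $b$ is continuous on $E$, and

$$\int b\,d\mathfrak m=0,\qquad\ell:=\mathfrak m(E)=\|\dot y\|_2^2>0.$$

We write $\Delta p=p(t)-p(t')$, and $\iint$ for integration with respect to $d\mathfrak m(t)\,d\mathfrak m(t')$.

**Lemma 4.4.** (i) *If $c\in\mathbb R^d$ and $b\cdot c=0$ on $E$, then $c=0$.*

(ii) *There is $\nu\in(0,1)$ with the following property. If $p\in L^2(\mathfrak m)$, $z$ is a periodic solution of $-\ddot z=pqy$, and $a=b\cdot z$, then*

$$\int a\,d\mathfrak m=\int p\,d\mathfrak m,\qquad\iint\Delta a\,\Delta p\le\nu\iint(\Delta p)^2 .$$

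*Proof.* (i) The function $\omega=c\cdot y$ satisfies $\ddot\omega=-q\omega=0$ and vanishes on $E$. Hence $\omega=0$, and so $c=0$.

(ii) Testing the equation with $y$ gives the identity. Subtracting a multiple of $y$ from $z$, we may assume that $\int p\,d\mathfrak m=0$. Since $\int ap\,d\mathfrak m=\|\dot z\|_2^2$, we must show that $\|\dot z\|_2^2\le\nu\|p\|^2_{L^2(\mathfrak m)}$. Add a constant to $z$ so that $\int qz=0$. As $\mu(q)\le1$,

$$\|\dot z\|_2^2=\int q\,p\,y\cdot z\le\|p\|_{L^2(\mathfrak m)}\Big(\int q|z|^2\Big)^{1/2}\le\|p\|_{L^2(\mathfrak m)}\|\dot z\|_2 .$$

So the compact operator $p\mapsto\dot z$, defined on the subspace where $\int p\,d\mathfrak m=0$ and $\int pqy=0$, has norm at most $1$.

If the norm were $1$, it would be attained at some $p\ne0$, and equality above would force $z=py$ a.e. on $\{q>0\}$. Then $-\ddot z=qz$, so $z=Ay$ with a constant matrix $A$. If $d=2$, the Wronskian $\det(y,\dot y)$ is a nonzero constant, so the polar angle of $y$ is strictly monotone and $A$ has infinitely many eigendirections. Thus $A$ is scalar for both values of $d$. Then $p$ is constant, hence zero, a contradiction. $\square$

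*Proof of Theorem 4.2.* Fix $\nu_1\in(\nu,1)$ and $\beta$ with $\max\{1,2\alpha\}<\beta<1+\alpha$. Choose $K>2$ so large that

$$\int\min\{|b\cdot z-1|,K\}\,d\mathfrak m\ge\ell\quad\text{for all }z\in\mathbb R^d.\tag{4.2}$$

To see that this is possible, put $A=\max_E|b\cdot z-1|$. If $A\le K$, the integral is at least $\int(1-b\cdot z)\,d\mathfrak m=\ell$. Otherwise it is at least $\frac KA\int|b\cdot z-1|\,d\mathfrak m\ge cK$, by the equivalence of norms on the span of $1$ and the components of $b$.

*First step: three profiles.* All auxiliary functions in the first two steps are smooth. Let $B$ be nondecreasing, with $B(\xi)=\xi-1$ on $[-2,2]$ and $B'=0$ outside $[-3,3]$. On $[-3,3]$ put

$$V(\xi)=-\tfrac12\xi^2+Q(\xi),\qquad Q(\xi)=\delta(\xi-1)^3(\xi+1).$$

Here $\delta\in(0,\frac12)$ is so small that $-1/\nu_1<V''-eB''<0$ on $[-3,3]$ for all $e\in[0,4\delta]$. Extend $V$ to $\mathbb R$ so that, for $|\xi|\ge3$, $V''$ is negative and nondecreasing in $|\xi|$, and equals $-|\xi|^{\beta-2}$ for large $|\xi|$. The extended function $Q=V+\frac12\xi^2$ satisfies

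$$Q'<0\ \text{ on }(-\infty,-1],\qquad Q'\le2\delta\ \text{ on }[-1,1],\qquad Q'>0\ \text{ on }(1,\infty).$$

Put $\mathcal LV=2V-\xi V'$. On $[-3,3]$ we have $\mathcal LV=-2\delta(\xi-1)^2(\xi^2+\xi+1)$, which is decreasing in $|\xi|$ at $\xi=\pm3$. Outside this interval $(\mathcal LV)''=-\xi V'''\le0$. Hence $\mathcal LV<0$ for $\xi\ne1$.

This inequality survives the following operation, which we call *flattening*. On a half-line where $V<0$ and $\xi V'<0$, keep the value at the endpoint and replace $V'$ by $\zeta V'$. Here $\zeta$ is nonincreasing in $|\xi|$, equals $1$ near the endpoint and vanishes near infinity. The new function satisfies $\widetilde V<0$ and $\widetilde V\le\zeta V$. Thus $\mathcal L\widetilde V\le\zeta\mathcal LV$, and $\mathcal L\widetilde V=2\widetilde V<0$ where $\zeta=0$.

Define $V_1$, equal to $V$ near $\xi=1$, as follows.

* On $[1,\infty)$, flatten $V$ so that $|V_1'|\le1+\varepsilon$ throughout and $|V_1'|\ge1$ on $[1,1+K]$. This is possible because $|V'|$ increases from $|V'(1)|=1$.
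* On $[0,1]$, require $V'\le V_1'\le1$, with $V_1'=1$ on $[0,1-\varepsilon]$. Then $V_1\le V$ and $\mathcal LV_1\le\mathcal LV$ there.
* On $(-\infty,0]$, let $V_1'$ be nondecreasing, equal to $0$ near $-\infty$ and to $1$ on $[1-K,0]$. Convexity gives $\mathcal LV_1\le2V_1(0)<0$ there.

Thus $\mathcal LV_1<0$ for $\xi\neq1$, and

$$|V_1'|\le1+\varepsilon,\qquad V_1(\xi)\le2\varepsilon-\tfrac12-\min\{|\xi-1|,K\}.\tag{4.3}$$

For a large $R\ge5$, let $V_0$ equal $V$ on $[-R,R]$ and be flattened outside, so that $V_0'=0$ for $|\xi|\ge2R$. The function $\phi=V_0-V$ vanishes on $[-R,R]$ and grows like $|a|^\beta$. It satisfies $0\le\phi(a)\le C_0R^{\beta-2}a^2$, with $C_0$ independent of $R$.

Put $\Theta=\min\{-\mathcal LV_0,-\mathcal LV_1\}\ge0$. This function is bounded away from zero outside every neighbourhood of $1$. Since $V_1-V_0$ is bounded and vanishes near $1$, we have $|V_1-V_0|\le C\Theta$.

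*Second step: a function of two variables.* Choose $H(\sigma)$ with $H=1$ for $\sigma\le0$, $H'>0$ for $\sigma>0$, and $H=\sigma^\alpha$ for large $\sigma$. From now on $\xi=a/H(\sigma)$. Let $0\le\psi\le1$, with $\psi=0$ on $[-3,3]$ and $\psi=1$ outside $[-4,4]$. Let $\chi(\sigma)$ be nondecreasing, equal to $0$ for $\sigma\le1$ and to $1$ for large $\sigma$. Set

$$G^0(\sigma,a)=H^2\big[(1-\chi)V_0(\xi)+\chi V_1(\xi)\big]-\phi(a)\psi(\xi).$$

Then $G^0=V(a)$ for $\sigma\le0$. For $\sigma>0$,

$$\frac{G^0_\sigma}{HH'}\le-\Theta(\xi)+\frac{\phi(a)}{H^2}\,\xi\psi'(\xi)+\frac{H\chi'}{H'}(V_1-V_0)(\xi).$$

The second term on the right is $O(R^{\beta-2})$ and is supported in $3\le|\xi|\le4$, where $\Theta$ does not depend on $R$. Fix $R$ so that this term is at most $\Theta/3$. Then choose $\chi$ so that the third term is at most $\Theta/3$, which is possible because $\log H\to\infty$.

Let $e_0(\sigma)$ be nonincreasing, equal to $3\delta$ for $\sigma\le-1$ and to $0$ for $\sigma\ge0$. Let $k(\sigma)$ be nondecreasing, equal to $-|\sigma|^\beta$ for $\sigma\le-2$ and to $0$ for $\sigma\ge-1$. For a parameter $0<\eta\le\delta$ put

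$$e(\sigma)=e_0(\sigma)+\frac{\eta}{1+\exp\sigma},\qquad G=G^0-e(\sigma)B(\xi)+k(\sigma),\qquad W=G+\tfrac12a^2.$$

Note that $0<e\le4\delta$ and $e'<0$. With constants independent of $\eta$,

$$|G_\sigma|\le C(1+|\sigma|)^{\beta-1},\qquad|G_a|\le(1+\varepsilon)H+C(1+|a|^{\beta-1}),\tag{4.4}$$

and, for every fixed $\sigma_*>0$,

$$G_\sigma\le HH'\big(C\eta-\tfrac13\Theta(\xi)\big)\quad\text{for }\sigma\ge\sigma_*.\tag{4.5}$$

*Third step: two regions without critical points.* Fix $\tau\in(0,1)$ such that $V_1=V$ on $[1-\tau,1+\tau]$. Let

$$\Omega_1=\{\sigma\le\sigma_0\},\qquad\Omega_2=\{\sigma>0,\ |\xi-1|\le\tau\}.$$

We claim that for some $\sigma_0\in(0,1)$ and $C$, both independent of $\eta$,

$$-1/\nu_1<G_{aa}<0,\qquad|G_{\sigma a}|+|G_{\sigma\sigma}|\le C,\qquad\nabla W\ne0\qquad\text{on }\Omega_1\cup\Omega_2.\tag{4.6}$$

For $\sigma\le0$ and on $\Omega_2$ we have $G=H^2V(\xi)-eB(\xi)+k$. The first two assertions follow there from the choice of $\delta$ and the boundedness of $H'$, $HH''$, $e'$, $e''$ and $k''$.

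If $H\le2$ and $\pm a\ge4R$, and $\sigma\le1$, then $G$ is $V(a)$ plus a function of $\sigma$. On the remaining range $|a|\le4R$ we use continuity at $\sigma=0$. For small $\sigma_0$ this gives the first two assertions on $\Omega_1$. It also gives $W_a\neq0$ at the points of $\Omega_1$ with $|\xi|\ge3$.

At all other points of $\Omega_1\cup\Omega_2$ we have $W=H^2Q(\xi)-eB(\xi)+k$. In the coordinates $(\sigma,\xi)$,

$$\partial_\sigma W=2HH'Q-e'B+k',\qquad\partial_\xi W=H^2Q'-eB'.$$

These derivatives do not vanish together:

* if $\xi>1$, then $\partial_\sigma W>0$;
* if $\xi=1$ or $\xi\le-1$, then $\partial_\xi W<0$;
* if $|\xi|<1$ and $\sigma\ge-1$, then $\partial_\sigma W<0$;
* if $|\xi|<1$ and $\sigma\le-1$, then $\partial_\xi W\le2\delta-3\delta<0$.

This proves (4.6).

*Fourth step: location of solutions.* Consider the system

$$\ddot\sigma=\eta^2q|y|^2\,G_\sigma(\sigma,a),\qquad\ddot z=G_a(\sigma,a)\,qy,\qquad a=b\cdot z.\tag{4.7}$$

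Suppose that it has periodic solutions for a sequence $\eta\to0$. We pass to subsequences freely. We show that, for small $\eta$, the convex hull of $\{(\sigma(t),a(t)):t\in E\}$ lies in $\Omega_1$ or in $\Omega_2$.

This is clear if $\max\sigma\le\sigma_0$, so assume that $\max\sigma>\sigma_0$. By (4.4), $\max\sigma-\min\sigma\le C\eta^2(1+\max|\sigma|)$. Hence $\min\sigma/\max\sigma\to1$, and $\sigma\ge\sigma_0/2$ for small $\eta$. For each of $H$ and $H'$, the ratio of the largest to the smallest value on the range of $\sigma$ therefore tends to $1$.

Since $\int G_\sigma\,d\mathfrak m=0$, inequality (4.5) gives $\int\Theta(\xi)\,d\mathfrak m\to0$. So $\xi\to1$ in $\mathfrak m$-measure.

Let $H_0=H(\sigma(0))\ge1$. If $\|z\|_\infty/H_0\to\infty$, then (4.4) gives $\|\ddot z\|_1=o(\|z\|_\infty)$. In that case $z/\|z\|_\infty$ tends uniformly to a constant unit vector $c$. Since $a/\|z\|_\infty\to0$ in measure, $b\cdot c=0$ on $E$, contrary to Lemma 4.4(i).

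Thus $z/H_0$ is uniformly bounded, and by (4.4) it is bounded in $C^1$. By the Arzelà–Ascoli theorem, $a/H_0\to1$ uniformly on $E$. The convex hull then lies in $\Omega_2$.

*Fifth step: nonexistence.* Put $p=-G_a(\sigma,a)$. For $t,t'\in E$, average the Hessian of $G$ over the segment joining the corresponding points. This gives

$$\Delta p=A_1\Delta a-A_2\Delta\sigma,\qquad\Delta G_\sigma=A_2\Delta a+A_3\Delta\sigma,$$

where $0<A_1<1/\nu_1$ and $|A_2|,|A_3|\le C$ by (4.6). The first equation of (4.7) yields

$$\iint\Delta G_\sigma\,\Delta\sigma=-\frac{2\ell}{\eta^2}\|\dot\sigma\|_2^2\le-\frac2{\ell T\eta^2}\iint(\Delta\sigma)^2.$$

Adding the inequality of Lemma 4.4(ii), we get

$$\iint\Big[A_1(\Delta a)^2-\nu(A_1\Delta a-A_2\Delta\sigma)^2+\Big(A_3+\frac2{\ell T\eta^2}\Big)(\Delta\sigma)^2\Big]\le0.$$

Fix $\nu_2\in(\nu,\nu_1)$. By Young's inequality, for small $\eta$ the integrand is at least

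$$A_1(1-\nu_2/\nu_1)(\Delta a)^2+(\Delta\sigma)^2.$$

Hence $(\sigma,a)$ is constant on $E$. The identities $\int G_\sigma\,d\mathfrak m=0$ and $\int a\,d\mathfrak m=\int p\,d\mathfrak m$ then say that this constant is a critical point of $W$, which contradicts (4.6). We may therefore fix $\eta$ for which (4.7) has no periodic solution.

*Sixth step: the potential.* Write $x=(s,z,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-1-d}$, where $w$ may be absent. Define $\lambda$ by $\lambda^{1-\alpha}\eta^\alpha=(1+2\varepsilon)^{-1}$, and put

$$F(t,x)=\lambda^2q(t)|y(t)|^2\,G\Big(\frac{\eta s}\lambda,\frac{b(t)\cdot z}\lambda\Big)-f(t)|w|^\beta .$$

A solution of (1.1) would give the periodic solution $(\eta s/\lambda,z/\lambda)$ of (4.7), so there is none.

For large $s$ we have $\lambda H(\eta s/\lambda)=s^\alpha/(1+2\varepsilon)$. From (4.4) and $q|y|\le f$ we obtain

$$|\nabla F(t,x)|\le f(t)\Big(\frac{1+\varepsilon}{1+2\varepsilon}|x|^\alpha+C(1+|x|^{\beta-1})\Big).$$

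This implies (4.1), because $\beta-1<\alpha$. Assumption (A1) is clear.

It remains to estimate $\overline F$. For some $c>0$ we have $\phi(a)\psi(\xi)\ge c|a|^\beta-CH^\beta$, and Lemma 4.4(i) gives $\int|b\cdot z|^\beta d\mathfrak m\ge c|z|^\beta$. Where $\chi=1$, inequalities (4.2) and (4.3) therefore give

$$\int G(\sigma,b\cdot z)\,d\mathfrak m\le-(\tfrac32-2\varepsilon)\ell H^2-c|z|^\beta+CH^\beta.$$

For the remaining $\sigma$, the integral is at most $C-|\sigma|^\beta-c|z|^\beta$. Since $2\alpha<\beta<2$, it follows that

$$\overline F(x)\le-\kappa_\varepsilon|s|^{2\alpha}-c(|z|^\beta+|w|^\beta)+C,\qquad\kappa_\varepsilon=\frac{(\frac32-3\varepsilon)\ell}{(1+2\varepsilon)^2}.$$

As $|x|^{2\alpha}\le|s|^{2\alpha}+|z|^{2\alpha}+|w|^{2\alpha}$, we conclude that $\kappa^-\ge\kappa_\varepsilon>0$. If $n\ge3$, then $\ell\ge\Lambda-4\varepsilon\|f\|_1$, so $\kappa_\varepsilon>\kappa$ for small $\varepsilon$. $\square$

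**Remark 4.5.** In these examples $|r|^{-\theta}\overline F(r)\to-\infty$ for every $\theta<2\alpha$. Together with Theorem 3.6, this settles the role of the exponent in the saddle case of (1.3) for $0<\alpha<1$. For the existence of a solution, it can be replaced by $0$ when $n=1$, and it cannot be lowered at all when $n\ge2$.

## 5. Existence of optimal controls and example

Consider the cost

$$J(x,u)=\int f_0(t,x,\dot x,u)+l(x(T)).$$

Here $f_0\ge0$ is measurable in $t$, continuous in the other variables and convex in $u$, and $l\colon\mathbb R^n\to\mathbb R$ is lower semicontinuous.

**Theorem 5.1.** *Let $F^1,F^2$ satisfy the assumptions of Theorem 3.3, 3.5 or 3.6, and let $X_u$ denote $Y_u$, $S_u$ or $S_u\cap\mathcal B$, respectively. Then $J$ attains its infimum on $\{(x,u):u\in\mathcal U,\ x\in X_u\}$.*

*Proof.* The set $\mathcal U$ is weakly sequentially compact. By assertion (c) of the relevant theorem, a minimizing sequence has a subsequence with $u_k\rightharpoonup u_0$ and $x_k\to x_0\in X_{u_0}$ strongly in $H^1_T$. The integral of a nonnegative Carathéodory function that is convex in $u$ is lower semicontinuous under strong $L^1$ convergence of $(x,\dot x)$ and weak $L^1$ convergence of $u$ [7]. Hence $(x_0,u_0)$ is optimal. $\square$

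**Example 5.2.** Let $n=m=1$, $T=2\pi$, $M=[-1,1]$ and

$$F_u(t,x)=u(t)\sin x^3+|x|^{3/2}\sin t-\log(1+x^2).$$

The force has quadratic growth in general, and $\overline F_u$ tends to $-\infty$ only logarithmically. So neither [2] nor Theorem 3.5 applies. However,

$$F_u(t,x)\ge-\tfrac1{10}x^2-C,\qquad\overline F_u(r)\le2\pi\big(1-\log(1+r^2)\big).$$

Since $\frac15<\pi^2/T^2$, Theorems 3.6 and 5.1 apply.
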